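\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bx}{\bm x}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bt}{\bm\theta}
\newcommand{\bh}{\bm h}
\newcommand{\bw}{\bm w}
\newcommand{\bv}{\bm v}
\newcommand{\bD}{\bm\Delta}
\newcommand{\bS}{\bm\Sigma}
\newcommand{\hS}{\widehat{\bm\Sigma}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\ip}[1]{\langle #1\rangle}
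\DeclareMathOperator{\dist}{dist}

\title{Local Convergence of Difference of Max-Affine Regression\\ via Loss Descent: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the local convergence theorem of Kanj and Lee for Adaptive Block Gradient Descent (ABGD), which fits a difference of max-affine (DoMA) functions by least squares. That theorem is false as stated. Five examples show that its error metric, overlap condition, step size, noise term and initialization radius each need correction. We prove a corrected theorem under the same covariate assumptions by a short, self-contained argument that tracks the loss instead of the parameters. With a step size below an explicit threshold, ABGD converges linearly, up to a common shift of the parameters, from $\tilde{\mathcal O}(d)$ samples and for every model order $k$. Its prediction error reaches $C\sigma_z^2dk\log(n/d)/n$ with an absolute constant $C$, which is the rate originally claimed.
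\end{abstract}

\section{Introduction}

Piecewise linear regression becomes a parametric problem once the regression function is written as a difference of two max-affine functions. The squared loss is then neither convex nor smooth. Near the ground truth, however, few samples change their maximizing affine pieces, and the problem is close to a linear regression. A local convergence analysis has to make this comparison uniform over the iterates.

Kanj and Lee \cite{KL} proposed ABGD for this model. Their main result, Theorem~4.4, asserts linear convergence of the parameters to within a statistical error. No proof of that assertion at its stated strength is possible, because it has counterexamples. This paper gives the counterexamples, corrects the statement, and proves the corrected statement by an argument simpler than theirs. Table~\ref{tab} lists the corrections.

\begin{table}[t]
\centering\small
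\caption{Corrections to \cite[Theorem~4.4]{KL}. The last column names the part of Proposition~\ref{prop:counter} that rules out the original form.}
\label{tab}
\begin{tabular}{lllc}
\toprule
 & \textbf{Original statement} & \textbf{This paper} & \textbf{Part}\\
\midrule
Error metric & Euclidean & Euclidean modulo common shifts & (a)\\
Overlap of cells & exponent $r>1/2$, large $k$ & connectivity $\lambda>0$, any $k$ & (b)\\
Step size & inverse cell frequency & the same, times $\omega\le1$ & (c)\\
Parameter noise term & $\sigma_z^2dk\log(n/d)/n$ & the same, divided by $\lambda$ & (d)\\
Initialization radius & \eqref{eq:oldhyp} & \eqref{eq:rho} & (e)\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Connection to Graph Connectivity}
Where the pieces $\bm\beta_j$ and $\bm\alpha_l$ are both active, the data reveal only $\bm\beta_j-\bm\alpha_l$. Join $j$ to $l$ when this happens with positive probability. The revealed differences determine the parameters up to a common shift exactly when this bipartite graph is connected. We measure its connectivity by a Laplacian eigenvalue, following Fiedler \cite{Fiedler}. Such eigenvalues play the same role in two-way fixed-effect regression \cite{JW}. The non-uniqueness of DoMA representations is studied in \cite{BGH}.

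\subsection{Relevant Work}
For a single max-affine function, local convergence was analyzed by Ghosh, Pananjady, Guntuboyina and Ramchandran \cite{GPGR} for alternating minimization, by Kim and Lee \cite{KimLee} for gradient methods, and by Kanj, Kim and Lee \cite{KKL} for adaptive steps under sparsity. We borrow three ideas from this line of work: counting activation patterns, confining changes of activation to thin slabs, and bounding the second moments of a cell from below by anti-concentration. All three are proved here in the form needed.

The argument in \cite{KL} seeks a separate contraction for each max-affine part. It imports the convergence theorem of \cite{KKL} and splits the interaction between the parts into four terms. It bounds them using lemmas from \cite{KimLee,KKL} and a generic chaining estimate. We instead follow a standard route from smooth optimization: sufficient decrease for cyclic block descent, as in Beck and Tetruashvili \cite{BT}, combined with a Polyak--{\L}ojasiewicz inequality (see \cite{KNS}).

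\subsection{Contributions}
Our proof uses one potential function, the excess loss. Each half of an ABGD iteration decreases it by a multiple of a squared partial gradient, up to a small error. The squared gradient in turn dominates the potential, up to the noise level. No decomposition of the interaction is needed, and no chaining or earlier result on max-affine regression is used. The only outside tools are symmetrization and nets of the sphere.

The result holds for every $k$ and recovers the prediction rate of \cite[Corollary~4.5]{KL}. Besides the changes in Table~\ref{tab}, it has a factor $C/\lambda$ on the geometrically decaying term, and its sample size depends on $\lambda$ and on the ratio of noise to radius. The same ratio appears in \cite{KimLee}. We do not claim that these dependences, or the exponents in our radius, are optimal.

\subsection{Notation}
Write $[n]=\{1,\dots,n\}$, and $\vee,\wedge$ for maximum and minimum. The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices. For functions of the covariate, $\ip{g,g'}_n=n^{-1}\sum_i g(\bx_i)g'(\bx_i)$, with norm $\|\cdot\|_n$, and $\|g\|_{L^2}^2=\E g(\bx)^2$. The same inner product is applied to the sample vectors $y=(y_i)$ and $z=(z_i)$. The letters $C,c$ stand for positive absolute constants that may change between occurrences.

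\section{Problem Statement}

Let $k=k_1\vee k_2$, $m=k_1+k_2$ and $\bxi=[\bx;1]\in\R^{d+1}$. A parameter $\bt=[\bm\beta;\bm\alpha]$ has $m$ blocks $\bt_a\in\R^{d+1}$. They form two groups, $\bt_j=\bm\beta_j$ for $j\in[k_1]$ and $\bt_{k_1+l}=\bm\alpha_l$ for $l\in[k_2]$. The model and the loss are
\[
f_{\bt}(\bx)=\max_{j}\ip{\bxi,\bm\beta_j}-\max_{l}\ip{\bxi,\bm\alpha_l},\qquad
y_i=f_{\bt^\star}(\bx_i)+z_i,\qquad
\ell(\bt)=\tfrac12\|f_{\bt}-y\|_n^2 .
\]
Adding an element of $\cS=\{[\bv;\dots;\bv]:\bv\in\R^{d+1}\}$ to $\bt$ does not change $f_{\bt}$. We therefore measure error by
\[
\dist(\bt)=\min_{\bm s\in\cS}\|\bt-\bt^\star-\bm s\|.
\]
Kanj and Lee note this invariance and account for it in their experiments, but not in their theorem.

\section{Adaptive Block Gradient Descent with Damping}

The cell $\cC_a(\bt)$ is the set of $\bx$ at which block $a$ is the unique maximizer in its group. Put $\cC_{jl}(\bt)=\cC_j(\bt)\cap\cC_{k_1+l}(\bt)$. Freezing the cells gives the linear map
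\[
(J_{\bt}\bD)(\bx)=\sum_{j}\one_{\cC_j(\bt)}(\bx)\ip{\bxi,\bD_j}-\sum_{l}\one_{\cC_{k_1+l}(\bt)}(\bx)\ip{\bxi,\bD_{k_1+l}},
\]
and the generalized gradient used in \cite{KL} is given by
\begin{equation}\label{eq:grad}
\ip{\nabla\ell(\bt),\bD}=\ip{f_{\bt}-y,J_{\bt}\bD}_n .
\end{equation}
Let $\hat p_a$ be the fraction of samples in $\cC_a(\bt)$, and fix $\omega\in(0,1]$. A \emph{half-step} updates every block $a$ of one group by
\[
\bt_a\leftarrow\bt_a-\mu_a\nabla_a\ell(\bt),\qquad \mu_a=\omega/\hat p_a\quad(\mu_a=0\text{ if }\hat p_a=0).
\]
An iteration $\bt^t\mapsto\bt^{t+1}$ is a half-step on $\bm\beta$ followed by a half-step on $\bm\alpha$. The algorithm of \cite{KL} is the case $\omega=1$.

\section{Theoretical Analysis of ABGD}

The pairs $(\bx_i,z_i)$ are i.i.d., and $z_i$ is independent of $\bx_i$. The noise is sub-Gaussian in the sense that $\E e^{sz_i}\le e^{s^2\sigma_z^2/2}$ for all $s$. The covariate assumptions are those of \cite{KL}.

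\begin{assumption}[Sub-Gaussianity]\label{as:sg}
$\E\bx=\bm0$, $\E\bx\bx^{\mathsf T}=\bm I_d$, and $\E e^{\ip{\bv,\bx}}\le e^{\eta^2\|\bv\|^2/2}$ for all $\bv\in\R^d$. In particular $\eta\ge1$.
\end{assumption}

\begin{assumption}[Anti-Concentration]\label{as:ac}
For some $\gamma,\zeta>0$, we have $\PP[(\ip{\bv,\bx}+b)^2\le\epsilon]\le(\gamma\epsilon)^\zeta$ for all unit $\bv$, all $b\in\R$ and all $\epsilon>0$.
\end{assumption}

Write $p_a=\PP(\cC_a(\bt^\star))$ and $p_{jl}=\PP(\cC_{jl}(\bt^\star))$. We weight the overlaps by the increasing function
\[
\psi(p)=\frac{p}{2+8\gamma\eta^2(2/p)^{1/\zeta}\log(e/p)},\qquad\psi(0)=0 .
\]

\begin{definition}\label{def:class}
For $\kappa>0$ and $0<\lambda\le\pmin$, the class $\Gamma(\kappa,\pmin,\lambda)$ consists of the $\bt^\star$ such that
\begin{enumerate}
\item[(i)] $\|[\bt_a^\star-\bt_b^\star]_{1:d}\|\ge\kappa$ for distinct blocks $a,b$ of the same group;
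\item[(ii)] $p_a\ge\pmin$ for all $a\in[m]$;
\item[(iii)] $\sum_{j,l}\psi(p_{jl})(v_j-v_{k_1+l})^2\ge\lambda\|\bv\|^2$ for all $\bv\in\R^m$ with $\sum_av_a=0$.
\end{enumerate}
\end{definition}

Condition (iii) holds for some $\lambda>0$ exactly when the overlap graph is connected. The class $\Theta(\kappa,\pmin,r)$ of \cite{KL} is defined by (i), (ii) and
\begin{equation}\label{eq:overlap}
p_{jl}\le k_1^{-r}p_j\wedge k_2^{-r}p_{k_1+l}\qquad\text{for all }j,l .
\end{equation}
The admissible step sizes depend on $\Lambda=\max_a\|\E[\bxi\bxi^{\mathsf T}\mid\bx\in\cC_a(\bt^\star)]\|$, which is at least $1$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2,c_1,R>0$ with the following property. Under Assumptions~\ref{as:sg} and~\ref{as:ac}, put $L=\eta^2\log(ek\eta/\lambda)$ and
\begin{equation}\label{eq:rho}
\rho^2=\frac{R\lambda}{\gamma L}\left(\frac{R\pmin\lambda}{k^2L}\right)^{1/\zeta}.
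\end{equation}
Suppose that $n\ge3d$ and
\begin{equation}\label{eq:n}
n\ge C_1\,dk\log(n/d)\left(\frac{\eta^4}{\pmin^2\lambda^2}\vee\frac{\sigma_z^2}{\kappa^2\rho^2}\right).
\end{equation}
Then, with probability at least $1-e^{-d}$, simultaneously for all $\bt^\star\in\Gamma(\kappa,\pmin,\lambda)$, all $\omega\in(0,1]$ with $\omega\Lambda\le1.8$, all $\bt^0$ with $\dist(\bt^0)\le\kappa\rho$, and all $t\ge0$,
\begin{equation}\label{eq:main}
\dist(\bt^t)^2\le\frac{C_2}{\lambda}\left(\tau^t\dist(\bt^0)^2+\frac{\sigma_z^2dk\log(n/d)}{n}\right),\qquad\tau=1-c_1\omega\lambda .
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The next lemma, proved in Appendix~\ref{app:class}, relates the two parameter classes.

\begin{lemma}\label{lem:class}
Let $\bt^\star\in\Theta(\kappa,\pmin,r)$ and $k'=k_1\wedge k_2$. If $k^r>k'/2$, then $\bt^\star\in\Gamma(\kappa,\pmin,\psi(p)/(4k^2))$, where $p=(1-k'/(2k^r))\pmin/k$. If $r=1$, then $\bt^\star\in\Gamma(\kappa,1/k,k\psi(k^{-2}))$.
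\end{lemma}

Three comments help in reading the theorem.
\begin{enumerate}
\item For $k_1=k_2$, the original overlap condition suffices whenever $k^r>k/2$. Proposition~\ref{prop:counter}(b) shows that this threshold is sharp.
\item Lemma~\ref{lem:cell} gives $\Lambda\le C\eta^2\log(e/\pmin)$, so logarithmic damping is always enough. None is needed when $\Lambda\le1.8$. An example is Gaussian $\bx$ with $k_1=k_2=2$ and zero intercepts, where $\Lambda=1+\sqrt{2/\pi}$.
\item For $r=1$, $\sigma_z=0$ and fixed $\eta,\gamma,\zeta$, condition \eqref{eq:n} asks for $\tilde{\mathcal O}(dk^{5+4/\zeta})$ samples. The requirement in \cite{KL} is of order $dk^{8+4/\zeta}$.
\end{enumerate}

The factor $1/\lambda$ is absent from the prediction error, as shown in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:pred}
On the same event and under the same conditions, for a fresh covariate $\bx$,
\[
\E_{\bx}|f_{\bt^t}(\bx)-f_{\bt^\star}(\bx)|^2\le C\left(\tau^t\dist(\bt^0)^2+\frac{\sigma_z^2dk\log(n/d)}{n}\right).
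\]
\end{corollary}

\section{Counterexamples to the Original Statement}

Theorem~4.4 of \cite{KL} takes $\omega=1$, $r\in(1/2,1]$ and $k$ above an absolute constant. With its own absolute constants $C_1,C_2,R$, it assumes $\|\bm\beta^0-\bm\beta^\star\|\vee\|\bm\alpha^0-\bm\alpha^\star\|\le\kappa\rho_{\rm KL}$, where
\begin{equation}\label{eq:oldhyp}
\rho_{\rm KL}=\frac{R\pmin^{3/4}}{4k^2}\log^{-1/2}\!\Big(\frac{k^2}{R\pmin^{3/4}}\Big)\wedge\frac14,\qquad
n\ge C_1d(\sigma_z^2\vee1\vee\eta^4)k^4\pmin^{-4(1+1/\zeta)} .
\end{equation}
It asserts that, with probability at least $1-ke^{-d}$ and for all $\bt^\star\in\Theta(\kappa,\pmin,r)$,
\begin{equation}\label{eq:old}
\|\bt^t-\bt^\star\|^2\le\tau^t\|\bt^0-\bt^\star\|^2+C_2\sigma_z^2dk\log(n/d)/n
\end{equation}
for some $\tau<1$. Part (a) below refutes \eqref{eq:old}. Each other part refutes it even when the norm is replaced by $\dist$.

\begin{proposition}\label{prop:counter}
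Whatever the constants in \eqref{eq:oldhyp}, each of the following occurs with probability at least $1/2$ in examples with $k$ arbitrarily large, $ke^{-d}<0.01$, $\bt^\star\in\Theta(\kappa,\pmin,r)$, and $n$ as in \eqref{eq:oldhyp}. Except in (d) there is no noise. Except in (c), $\omega\in(0,1]$ is any fixed number.
\begin{enumerate}
\item[(a)] With $r=1$, ABGD has fixed points other than $\bt^\star$ arbitrarily near $\bt^\star$.
\item[(b)] With $k_1=k_2$ and $k^r\le k/2$, which allows any fixed $r<1$, it has fixed points with $\dist>0$ arbitrarily near $\bt^\star$.
\item[(c)] With $r=1$ and $\omega=1$, the ratio $\sup_t\dist(\bt^t)/\dist(\bt^0)$ is unbounded on every neighborhood of $\bt^\star$.
\item[(d)] With $r=1$, $\sigma_z=1$ and $\bt^0=\bt^\star$, we have $\dist(\bt^1)^2\ge\omega^2k^2/(5n)$, although $dk\log(n/d)=\mathcal O(k\log^2k)$.
\item[(e)] With $r=3/4$ and all $p_{jl}>0$, ABGD has a fixed point with $\dist>0$ within $\kappa\rho_{\rm KL}$ of $\bt^\star$.
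\end{enumerate}
\end{proposition}

The examples are constructed in Appendix~\ref{app:counter}. One invalid step in \cite[Appendix~A.1]{KL} is the bound on the term $\mathcal T_3^j$. It treats $k$ vectors in $\R^{d+1}$, computed from disjoint sets of samples, as if they were orthogonal. Restoring the lost factor $k$ cancels the gain $k^{1-2r}$ on which the contraction rests.

\section{Conclusion}

Near the ground truth, ABGD is block descent on a slightly perturbed least squares problem whose conditioning is set by the overlap graph. Following the loss gives a short proof of linear convergence, and it shows which hypotheses the original statement lacked. The best initialization radius and the best dependence of the sample size on $k$ are not determined here.

\begin{thebibliography}{99}
\bibitem{BT} A.~Beck and L.~Tetruashvili. On the convergence of block coordinate descent type methods. \emph{SIAM J. Optim.} 23(4):2037--2060, 2013.
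\bibitem{BGH} M.-C.~Brandenburg, M.~Grillo and C.~Hertrich. Decomposition polyhedra of piecewise linear functions. arXiv:2410.04907, 2024.
\bibitem{Fiedler} M.~Fiedler. Algebraic connectivity of graphs. \emph{Czechoslovak Math. J.} 23:298--305, 1973.
\bibitem{GPGR} A.~Ghosh, A.~Pananjady, A.~Guntuboyina and K.~Ramchandran. Max-affine regression: provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255, 2019.
\bibitem{JW} K.~Jochmans and M.~Weidner. Fixed-effect regressions on network data. \emph{Econometrica} 87(5), 2019. arXiv:1608.01532.
\bibitem{KKL} H.~Kanj, S.~Kim and K.~Lee. Sparse max-affine regression. arXiv:2411.02225, 2024.
\bibitem{KL} H.~Kanj and K.~Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959, 2026.
\bibitem{KNS} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. arXiv:1608.04636, 2016.
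\bibitem{KimLee} S.~Kim and K.~Lee. Max-affine regression via first-order methods. arXiv:2308.08070, 2023.
\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wai} M.~J.~Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\end{thebibliography}

\appendix
\section{Technical Appendices}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $K\subset\R^d$, let
\[
\bS(K)=\E[\one_K(\bx)\bxi\bxi^{\mathsf T}],\qquad \hS(K)=\frac1n\sum_i\one_K(\bx_i)\bxi_i\bxi_i^{\mathsf T}.
\]
The \emph{mismatch set} $\cM(\bt,\bt')$ is the complement of $\bigcup_{j,l}\cC_{jl}(\bt)\cap\cC_{jl}(\bt')$. Let $\mathcal K$ be the family of all sets $\cC_a(\bt)$, $\cC_{jl}(\bt)$ and $\cM(\bt,\bt')$. Fix a small absolute constant $c_0$, on which the constants $C$ below do not depend, and put
\[
\delta=c_0\pmin\lambda,\qquad H=dk\log(n/d),\qquad \cN=\{\bt:\dist(\bt)\le100\kappa\rho/\sqrt\lambda\}.
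\]
Note that $\lambda\le\pmin\le1/k$. We use three lemmas, all proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:event}
If $n\ge3d$ and $n\ge CH$, then with probability at least $1-e^{-d}$,
\begin{align}
\|\hS(K)-\bS(K)\|&\le C\eta^2\sqrt{H/n} &&\text{for all }K\in\mathcal K,\label{eq:cov}\\
|\ip{z,g}_n|&\le\nu\|g\|_n &&\text{for all }g=f_{\bt'}-f_{\bt}-J_{\bt}\bD,\label{eq:noise}
\end{align}
where $\nu=C\sigma_z\sqrt{H/n}$ and $\bt,\bt',\bD$ are arbitrary.
\end{lemma}

\begin{lemma}\label{lem:mismatch}
If $R$ is small enough in terms of $c_0$, then $\|\bS(\cM(\bt,\bt^\star))\|\le\delta$ for all $\bt\in\cN$.
\end{lemma}

\begin{lemma}\label{lem:cell}
If $\PP(K)=p>0$, then $\psi(p)\bm I\preceq\bS(K)\preceq C\eta^2p\log(e/p)\bm I$.
\end{lemma}

We work on the event of Lemma~\ref{lem:event}, so the rest of the proof is deterministic. By \eqref{eq:n} with $C_1$ large, the right side of \eqref{eq:cov} is at most $\delta$, and $\nu\le\kappa\rho$. Write $u=f_{\bt}-f_{\bt^\star}$ and define the potential
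\[
V=V(\bt)=2\ell(\bt)-2\ell(\bt^\star)+3\nu^2=\|u\|_n^2-2\ip{z,u}_n+3\nu^2 .
\]
By \eqref{eq:noise}, for every $g$ of the form allowed there,
\begin{equation}\label{eq:V}
\tfrac12\|u\|_n^2+\nu^2\le V\le2\|u\|_n^2+4\nu^2,\qquad
|\ip{u-z,g}_n|\le(\|u\|_n+\nu)\|g\|_n\le\sqrt{3V}\,\|g\|_n .
\end{equation}

\paragraph{Step 1: the model is nearly linear on $\cN$.}
Let $\bt,\bt'\in\cN$ and $\bD=\bt'-\bt$. The remainder $g=f_{\bt'}-f_{\bt}-J_{\bt}\bD$ vanishes outside $\cM(\bt,\bt^\star)\cup\cM(\bt',\bt^\star)$. Everywhere,
\[
g^2\le\Big(2\max_j|\ip{\bxi,\bD_j}|+2\max_l|\ip{\bxi,\bD_{k_1+l}}|\Big)^2\le8\sum_a\ip{\bxi,\bD_a}^2 .
\]
Each of the two mismatch sets has $\|\hS\|\le2\delta$, by Lemma~\ref{lem:mismatch} and \eqref{eq:cov}. Hence
\begin{equation}\label{eq:lin}
\|f_{\bt'}-f_{\bt}-J_{\bt}\bD\|_n^2\le32\delta\|\bD\|^2 .
\end{equation}

Let $\bh$ be the projection of $\bt-\bt^\star$ onto $\cS^\perp$. Then $\|\bh\|=\dist(\bt)$ and $\sum_a\bh_a=\bm0$. Consider
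\[
q=\sum_{j,l}\one_{\cC_{jl}(\bt^\star)}\ip{\bxi,\bh_j-\bh_{k_1+l}}.
\]
Lemma~\ref{lem:cell} and Definition~\ref{def:class}(iii), applied to each coordinate, give $\|q\|_{L^2}^2\ge\lambda\|\bh\|^2$. Isotropy gives $\|q\|_{L^2}^2\le2\|\bh\|^2$. By \eqref{eq:cov},
\[
\big|\|q\|_n^2-\|q\|_{L^2}^2\big|\le\delta\sum_{j,l}\|\bh_j-\bh_{k_1+l}\|^2\le2k\delta\|\bh\|^2\le2c_0\|q\|_{L^2}^2 .
\]
The function $u-q$ vanishes outside $\cM(\bt,\bt^\star)$ and obeys the pointwise bound for $g$ with $\bh$ in place of $\bD$. Its squared norm, in either sense, is therefore at most $16\delta\|\bh\|^2\le16c_0\|q\|_{L^2}^2$. For small $c_0$, both $\|u\|_n$ and $\|u\|_{L^2}$ are thus within a factor $2$ of $\|q\|_{L^2}$. This yields
\begin{equation}\label{eq:equiv}
\tfrac\lambda4\dist(\bt)^2\le\|u\|_n^2\le8\dist(\bt)^2,\qquad\|u\|_{L^2}\le4\|u\|_n,\qquad\dist(\bt)^2\le8V/\lambda .
\end{equation}

\paragraph{Step 2: the gradient dominates the potential.}
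Apply \eqref{eq:lin} with $\bt'=\bt-\bh$, which is a shift of $\bt^\star$. With \eqref{eq:equiv}, it gives $\|J_{\bt}\bh-u\|_n\le\sqrt{128c_0}\,\|u\|_n\le\frac12\|u\|_n$. By \eqref{eq:grad} and \eqref{eq:noise},
\[
\frac{2\|u\|_n}{\sqrt\lambda}\|\nabla\ell(\bt)\|\ge\ip{\nabla\ell(\bt),\bh}=\ip{u-z,J_{\bt}\bh}_n\ge\tfrac12\|u\|_n^2-\tfrac32\nu\|u\|_n .
\]
So $\|u\|_n\le3\nu+4\|\nabla\ell(\bt)\|/\sqrt\lambda$, and \eqref{eq:V} gives
\begin{equation}\label{eq:PL}
\lambda\,(V(\bt)-40\nu^2)\le64\|\nabla\ell(\bt)\|^2\qquad\text{for }\bt\in\cN .
\end{equation}

\paragraph{Step 3: one half-step.}
Let $\bt\in\cN$ with $V\le200\kappa^2\rho^2$. The cells of $\bt$ and $\bt^\star$ agree outside the mismatch set, so $\|\hS(\cC_a(\bt))-\bS(\cC_a(\bt^\star))\|\le2\delta\le2c_0p_a$. The last diagonal entry of this difference is $\hat p_a-p_a$. For small $c_0$ we obtain
\begin{equation}\label{eq:mu}
\omega\le\mu_a\le\frac{2\omega}{\pmin},\qquad\mu_a\|\hS(\cC_a(\bt))\|\le\frac{\omega(\Lambda+2c_0)}{1-2c_0}\le1.9 .
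\end{equation}
Let $\bt^+=\bt+\bD$ be the result of a half-step. Put $s^2=\sum_a\mu_a\|\nabla_a\ell(\bt)\|^2$, summed over the updated group. The cells of one group are disjoint, so \eqref{eq:grad} and \eqref{eq:mu} give
\[
\ip{u-z,J_{\bt}\bD}_n=-s^2,\qquad\|J_{\bt}\bD\|_n^2\le1.9s^2,\qquad\|\bD\|^2\le2\omega s^2/\pmin .
\]
The first two relations and \eqref{eq:V} imply $s^2\le6V$, and the third then gives $\|\bD\|^2\le12V/\lambda$. By \eqref{eq:equiv},
\[
\dist(\bt^+)\le(\sqrt8+\sqrt{12})\sqrt{V/\lambda}\le100\kappa\rho/\sqrt\lambda,
\]
so $\bt^+\in\cN$. By \eqref{eq:lin}, the remainder $g=f_{\bt^+}-f_{\bt}-J_{\bt}\bD$ satisfies $\|g\|_n\le8\sqrt{c_0\omega\lambda}\,s\le s$. Expanding the square, and using \eqref{eq:V} and $s^2\le6V$,
\begin{align}
V(\bt^+)-V&=-2s^2+\|J_{\bt}\bD\|_n^2+2\ip{u-z,g}_n+\ip{2J_{\bt}\bD+g,g}_n\notag\\
&\le-\frac{s^2}{10}+C\sqrt{c_0\omega\lambda V}\,s\ \le\ -\frac{s^2}{20}+Cc_0\omega\lambda V .\label{eq:descent}
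\end{align}

\paragraph{Step 4: iteration.}
Suppose that $\bt^t\in\cN$ and $V_t:=V(\bt^t)\le100\kappa^2\rho^2$. Let $\bt'$ be the point after the first half-step. Step~3 gives $\bt'\in\cN$ and $V(\bt')\le2V_t$. Step~3 therefore applies again, and $\bt^{t+1}\in\cN$. Let $s_1,s_2$ be the two values of $s$.

The $\bm\alpha$-cells of $\bt^t$ and $\bt'$ coincide. By \eqref{eq:grad} and \eqref{eq:mu},
\[
\sqrt\omega\,\|\nabla_{\bm\alpha}\ell(\bt')-\nabla_{\bm\alpha}\ell(\bt^t)\|\le\sqrt2\,\|f_{\bt'}-f_{\bt^t}\|_n\le\sqrt2(\sqrt2+1)s_1\le4s_1 .
\]
Since $\mu_a\ge\omega$, it follows that $\sqrt\omega\,\|\nabla\ell(\bt^t)\|\le5s_1+s_2$. Then \eqref{eq:PL} gives
\[
(s_1^2+s_2^2)/20\ge2c_1\omega\lambda(V_t-40\nu^2)
\]
with a numerical constant $c_1$ that does not depend on $c_0$. Add the two instances of \eqref{eq:descent} and choose $c_0$ so that $3Cc_0\le c_1$. The result is
\[
V_{t+1}\le V_t+c_1\omega\lambda V_t-2c_1\omega\lambda(V_t-40\nu^2)=\tau V_t+80(1-\tau)\nu^2 .
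\]
Initially $\bt^0\in\cN$, and $V_0\le16\dist(\bt^0)^2+4\nu^2$ by \eqref{eq:V} and \eqref{eq:equiv}. By induction, for all $t$,
\begin{equation}\label{eq:final}
\bt^t\in\cN,\qquad V_t\le16\tau^t\dist(\bt^0)^2+84\nu^2\le100\kappa^2\rho^2 .
\end{equation}
Since $\dist(\bt^t)^2\le8V_t/\lambda$, this proves \eqref{eq:main}.\qed

\subsection{Supporting Lemmas for the Proof of Theorem~\ref{thm:main}}\label{app:lemmas}

Throughout, $\bw\in\R^{d+1}$ is a unit vector and $X=\ip{\bxi,\bw}^2$. Assumption~\ref{as:sg} implies
\begin{equation}\label{eq:exp}
\E\exp(cX/\eta^2)\le2 .
\end{equation}
We use two textbook facts.
\begin{itemize}
\item \emph{Symmetrization} \cite[Proposition~4.11]{Wai}. For a class of integrable functions $g$, independent uniform signs $\varepsilon_i$, and $s>0$,
\[
\E\exp\Big(s\sup_g\Big|\sum_i(g(\bx_i)-\E g)\Big|\Big)\le\E\exp\Big(2s\sup_g\Big|\sum_i\varepsilon_ig(\bx_i)\Big|\Big).
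\]
\item \emph{Nets} \cite[Sections~4.2 and~4.4]{Ver}. The unit sphere of $\R^D$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^D$. The norm of a linear form is at most twice its maximum on a $1/2$-net. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
Call the signs of the $N=nm^2$ numbers $\ip{\bxi_i,\bt_a-\bt_b}$ the \emph{pattern} of $\bt$. Zero signs are allowed, so ties are included. The patterns are the faces of an arrangement of at most $N$ hyperplanes in dimension $D=m(d+1)$. A new hyperplane splits each face that it cuts into three. The maximal number of faces thus satisfies $F(N,D)\le F(N-1,D)+2F(N-1,D-1)$, and so
\[
F(N,D)\le\sum_{i\le D}2^i\binom Ni\le(2eN/D)^D\le e^{CH}.
\]
The last step uses $k\le n/d$. The patterns of $\bt$ and $\bt'$ determine which samples lie in each associated set of $\mathcal K$. Hence $\mathcal K$ cuts out at most $e^{CH}$ subsets of the sample.

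Fix $\bw$ and let $Z=n\sup_{K\in\mathcal K}|\bw^{\mathsf T}(\hS(K)-\bS(K))\bw|$. Symmetrize, condition on the covariates, and bound the supremum by a sum over these subsets. Since $\cosh(2s\one_KX)\le\cosh(2sX)$,
\[
\E e^{sZ}\le2e^{CH}(\E\cosh 2sX)^n\le\exp(CH+Cns^2\eta^4)\qquad(0<s\le c/\eta^2).
\]
The second inequality follows from \eqref{eq:exp} and the power series of $\cosh$. Take $s=\eta^{-2}\sqrt{H/n}$. Markov's inequality gives $\PP(Z>A\eta^2\sqrt{nH})\le e^{(C-A)H}$. For a large constant $A$, a union bound over a $1/4$-net of size $9^{d+1}$ proves \eqref{eq:cov} with failure probability at most $e^{-d}/2$.

For \eqref{eq:noise}, assume $\sigma_z>0$ and condition on the covariates. Once the patterns of $\bt,\bt'$ are fixed, the vector $(g(\bx_i))_i$ is linear in $(\bt,\bt',\bD)$. These vectors therefore lie in at most $e^{CH}$ subspaces of dimension at most $3D$. Take a $1/2$-net of the $\|\cdot\|_n$-unit sphere in each. Every net point $g$ has $\PP(\ip{z,g}_n>\nu/2)\le e^{-n\nu^2/(8\sigma_z^2)}$. There are at most $e^{CH}5^{3D}$ such points. The total failure probability is at most $e^{-d}/2$ when the constant in $\nu$ is large.
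\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mismatch}]
Put $\rho_0=100\rho/\sqrt\lambda$. After a shift, $\bh=\bt-\bt^\star$ has norm at most $\kappa\rho_0$. Let $\bx\in\cM=\cM(\bt,\bt^\star)$. For some distinct $a,b$ in one group, $\ip{\bxi,\bt_a-\bt_b}$ and $\ip{\bxi,\bt^\star_a-\bt^\star_b}$ have a nonpositive product. Consequently
\[
\ip{\bxi,\bt_a^\star-\bt_b^\star}^2\le\ip{\bxi,\bh_a-\bh_b}^2 .
\]
For any $T\ge\eta^2$, either the left side is at most $2T\kappa^2\rho_0^2$, or the right side exceeds $T\|\bh_a-\bh_b\|^2$. There are at most $k^2$ unordered pairs. Definition~\ref{def:class}(i), Assumption~\ref{as:ac} and \eqref{eq:exp} give $\PP(\cM)\le k^2[(2\gamma T\rho_0^2)^\zeta+2e^{-cT/\eta^2}]$. Hence
\[
\E[\one_{\cM}X]\le T\,\PP(\cM)+\E(X-T)_+\le k^2T(2\gamma T\rho_0^2)^\zeta+Ck^2Te^{-cT/\eta^2}.
\]
Take $T=AL$, with $A$ large in terms of $c_0$. The second term is then at most $c_0\lambda^2/2\le\delta/2$. If $2\cdot10^4AR\le c_0$, then by \eqref{eq:rho} the first term is at most $AR\pmin\lambda\le\delta/2$.
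\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Write $\bw=[\bv;b]$ and $Q=\E[X\mid K]$, so that $\bw^{\mathsf T}\bS(K)\bw=pQ$. Jensen's inequality and \eqref{eq:exp} give $e^{cQ/\eta^2}\le2/p$, which is the upper bound.

By Assumption~\ref{as:ac}, the event $X<\gamma^{-1}(p/2)^{1/\zeta}\|\bv\|^2$ has probability at most $p/2$. Hence $\|\bv\|^2\le2\gamma(2/p)^{1/\zeta}Q$. Next let $M=\E[\ip{\bx,\bv}\mid K]$. Jensen's inequality gives $e^{sM}\le e^{s^2\eta^2\|\bv\|^2/2}/p$ for all $s$, so $M^2\le2\eta^2\|\bv\|^2\log(1/p)$. Since $|b+M|\le\sqrt Q$,
\[
1=b^2+\|\bv\|^2\le2Q+4\eta^2\log(e/p)\|\bv\|^2\le pQ/\psi(p).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pred}}\label{app:cor}
By \eqref{eq:equiv} and \eqref{eq:V}, $\|f_{\bt^t}-f_{\bt^\star}\|_{L^2}^2\le32V_t$. Now apply \eqref{eq:final}.\qed

\subsection{Proof of Lemma~\ref{lem:class}}\label{app:class}
By symmetry assume $k_1=k$. Ties have probability zero, so $\sum_lp_{jl}=p_j$ and $\sum_jp_{jl}=p_{k_1+l}$. Call an edge $(j,l)$ heavy if $p_{jl}\ge p$. The heavy edges at $j$ have total mass greater than $p_j-kp\ge p_jk'/(2k^r)$. Each has mass at most $p_j/k^r$, so there are more than $k'/2$ of them. Any two $\bm\beta$-blocks therefore share a heavy neighbor. Every $\bm\alpha$-block has an edge of mass at least $\pmin/k\ge p$. The heavy edges thus form a connected graph. If $\sum_av_a=0$, Cauchy--Schwarz along paths gives
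\[
\|\bv\|^2\le\sum_a(v_a-v_1)^2\le m^2\sum_{(j,l)\text{ heavy}}(v_j-v_{k_1+l})^2 .
\]
As $m\le2k$, the first claim follows.

If $r=1$, summing \eqref{eq:overlap} over either index forces $k_1=k_2$ and equality throughout. Then $p_{jl}=k^{-2}$. The second claim follows from $\sum_{j,l}(v_j-v_{k+l})^2=k\|\bv\|^2+2(\sum_jv_j)^2$, which holds when $\sum_av_a=0$.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Let $k\ge6$ be even and $d=5+\lceil\log k\rceil$, so that $ke^{-d}<0.01$. Let $\bw_1,\dots,\bw_k\in\R^d$ be equally spaced unit vectors, in cyclic order, in the plane of coordinates $1,2$. Let $\bw'_1,\dots,\bw'_k$ be the same in coordinates $3,4$. The \emph{sector model} $\bt^\circ$ has $\bm\beta_j=[\bw_j;0]$ and $\bm\alpha_l=[\bw_l';0]$. In (a)--(d), $\bx$ is standard Gaussian, so $\eta=1$ and $\zeta=1/2$. The sector model then has $p_a=1/k$ and $p_{jl}=1/k^2$, so $r=1$.

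\paragraph{(a)} Take $\bt^\star=\bt^\circ$. Every point of $\bt^\star+\cS$ has zero residual and is fixed.

\paragraph{(b)} Use $k/2$ equally spaced directions in each plane. Let the two groups consist of the blocks $[\bw_j\pm s\bm e_5;0]$ and $[\bw_l'\pm s\bm e_5;0]$, where $\bm e_5$ is the fifth basis vector. Let $\bt^\star$ correspond to $s=1$. Then $p_a=1/k$ and $p_{jl}\in\{0,2/k^2\}$, so \eqref{eq:overlap} holds when $k^r\le k/2$. The term $s|x_5|$ cancels between the two maxima. Every $s>0$ therefore gives a fixed point, and its $\dist$ is $\sqrt{2k}\,|s-1|$.

\paragraph{(c)} Take $\bt^\star=\bt^\circ$. Almost surely no sample lies on a cell boundary. When $\dist$ is small enough, neither half-step then changes the cell of any sample. An iteration acts there on $\bt-\bt^\star$ as a matrix $\bm M_n$ that fixes $\cS$ pointwise. By the law of large numbers, $\bm M_n$ converges to its population version $\bm M$.

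By reflection symmetry, $\E[\bxi\bxi^{\mathsf T}\mid\cC_j(\bt^\circ)]$ preserves the span of $[\bw_j;0]$ and $[\bm0;1]$. In that basis it equals
\[
\begin{pmatrix}2\,\E\cos^2\phi&\sqrt{\pi/2}\,\E\cos\phi\\ \sqrt{\pi/2}\,\E\cos\phi&1\end{pmatrix},\qquad\phi\text{ uniform on }[-\pi/k,\pi/k].
\]
Since $\cos\phi\ge\sqrt3/2$, three entries exceed $1$, so the top eigenvalue $\Lambda_0$ exceeds $2$. Let $(s,s')$ be its eigenvector. Put $\bh_j=(-1)^j[s\bw_j;s']$ for $j\in[k]$, and let the $\bm\alpha$-blocks of $\bh$ be zero. Then $\sum_j\bh_j=\bm0$.

The first population half-step multiplies $\bh$ by $1-\Lambda_0$. The function $g=J_{\bt^\circ}\bh$ depends only on $x_1,x_2$, and $\E[g\bxi]=(\Lambda_0/k)\sum_j\bh_j=\bm0$. By independence of the coordinates, $g\bxi$ also has mean zero on each $\bm\alpha$-cell. The second half-step therefore does nothing, and $\bm M\bh=(1-\Lambda_0)\bh$.

So for large $n$, with probability near $1$, the map induced by $\bm M_n$ modulo $\cS$ has an eigenvalue of modulus greater than $1$. If the ratio in (c) were bounded, all sufficiently small errors would evolve linearly forever. The powers of the induced map would then be bounded, a contradiction.

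\paragraph{(d)} Take $\bt^0=\bt^\star=\bt^\circ$, standard Gaussian noise and $n=k^{17}$. This satisfies \eqref{eq:oldhyp} for large $k$. By Chebyshev's inequality, with probability tending to $1$ every $\bm\beta$-cell contains $n_j\in[1,2n/k]$ samples. Given the covariates, the intercepts $b_j$ of the blocks $\bm\beta_j^1$ are independent $\mathrm{Normal}(0,\omega^2/n_j)$ variables. Moreover
\[
\dist(\bt^1)^2\ge\frac12\sum_{j\le k/2}(b_{2j}-b_{2j-1})^2 .
\]
The right side stochastically dominates $(\omega^2k/(2n))\chi^2_{k/2}$. It therefore exceeds $\omega^2k^2/(5n)$ with probability tending to $1$ as $k\to\infty$.

\paragraph{(e)} Fix $k$ and let $\epsilon\to0$. Implied constants may depend on $k$. From a centered disk in the plane of coordinates $1,2$, remove the points where the two largest values of $\ip{\bw_j,\bx}$ differ by less than $\epsilon$. Let $(x_1,x_2)$ be uniform on what remains. By rotational symmetry and continuity, some radius near $2$ makes this law isotropic. Let $(x_3,x_4)$ be an independent copy, and let the other coordinates be independent and uniform on $[-\sqrt3,\sqrt3]$. The support and density are bounded uniformly in $\epsilon$. Both assumptions therefore hold with $\zeta=1/2$ and fixed $\eta,\gamma$.

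Form $\bt^\star$ by adding the $\bm\beta$-block $[(\bw_1+\bw_2)/2;\epsilon]$ to $\bt^\circ$. Its cell is a strip along the wall between sectors $1$ and $2$, of probability $\asymp\epsilon$. Thus $\pmin\asymp\epsilon$ and $\kappa\asymp1$. The cells of the two groups are independent and have probability at most $1/k\le(k+1)^{-3/4}$. So all $p_{jl}$ are positive, and \eqref{eq:overlap} holds with $r=3/4$.

Let $\bh\perp\cS$ minimize $\|f_{\bt^\circ}+J_{\bt^\circ}\bh-y\|_n$ in the sector model. Take $n$ large. By the law of large numbers and Lemmas~\ref{lem:class} and~\ref{lem:cell}, with probability near $1$,
\[
\|\bh\|\lesssim\|J_{\bt^\circ}\bh\|_n\le\|y-f_{\bt^\circ}\|_n\lesssim\epsilon^{3/2}.
\]
Because of the removed gaps, $\bt^\circ+\bh$ and $\bt^\circ$ have the same cells on the support. The gradient therefore vanishes at $\bt^\circ+\bh$. Now add the block $[(\bw_1+\bw_2)/2;-\epsilon]$, which is active nowhere on the support. The result is a fixed point of ABGD. Its Euclidean error and its $\dist$ are both $\asymp\epsilon$, whereas $\kappa\rho_{\rm KL}\asymp\epsilon^{3/4}\log^{-1/2}(1/\epsilon)\gg\epsilon$.\qed

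\end{document}
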